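# An expected linear-time algorithm to 2-connect a rooted tree with up-links of word-size integer costs

Claude

*Autonomous unpublished manuscript*

***Abstract.*** *Consider a rooted tree $T$ with $n$ nodes and a set of $m$ up-links, that is, additional edges with nonnegative costs, each joining a node to one of its ancestors. We study the problem of choosing a cheapest set of up-links that makes $T$ 2-connected. For integer costs that fit in a machine word, we give a Las Vegas algorithm that runs in $O(n+m)$ expected time on the word RAM. For arbitrary costs, assuming unit-time addition, subtraction and comparison, we give a deterministic algorithm that runs in $O((n+m)\,\alpha(n+m,n))$ time, where $\alpha$ is the inverse Ackermann function. Both algorithms also return an optimal dual solution, and both apply to 2-edge-connectivity.*

## 1. Introduction

The problem of raising the connectivity of a network at minimum cost goes back to [Eswaran and Tarjan 1976]. In its basic form, the network is a tree $T=(V,E)$, and we must select a cheapest subset of a set $L$ of *links* whose addition makes $T$ 2-connected (NC-WTAP) or 2-edge-connected (WTAP). Both problems are NP-hard and admit a 2-approximation [Frederickson and Ja'Ja' 1981]. Links between a node and one of its ancestors, called *up-links*, appear throughout the work on better approximations for WTAP; see [Traub and Zenklusen 2021, Cohen-Addad et al. 2026].

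Our subject is **Up-link NC-WTAP**, in which $T$ is rooted and all links are up-links. Let $n=|V|$, $m=|L|$ and $N=n+m$. [Azevedo and Wakabayashi] gave an integral linear formulation and an $O(n+m\log m)$ algorithm for this problem, and asked whether linear time is possible. The node and edge versions are the same covering problem (see Section 2), so the results for the edge version must also be taken into account. That version reduces to finding a minimum cost arborescence [Khuller and Thurimella 1993], which takes $O(m+n\log n)$ time [Gabow et al. 1986], or $O(N\sqrt{\log\log n})$ expected time for integer costs [Mendelson et al. 2006]. The best bound that we know of for sparse instances is due to [Galluccio and Proietti 2003]. It is $O(M\alpha(M,n))$ with $M=N\alpha(N,n)$. Linear time is known when $T$ is a path [Atallah et al. 1995].

We prove two results, each valid for both versions.

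- For arbitrary nonnegative costs, with unit-time addition, subtraction and comparison, the problem can be solved deterministically in $O(N\alpha(N,n))$ time (Theorem 1). This removes one of the two factors $\alpha$ above.
- For nonnegative integer costs that fit in a word, it can be solved on the word RAM in $O(N)$ time, in expectation and with high probability (Theorem 2). The output is always optimal. This answers the question of Azevedo and Wakabayashi for randomized algorithms in this model.

The linear bound comes from solving very small subtrees by table lookup. The obstacle is that their solutions depend on sums of full-length costs, which cannot index a small table. Our main tool computes, in time linear in the number of costs, a short fingerprint that with good probability determines the order of all their subset sums.

## 2. The dual of the linear formulation for Up-link NC-WTAP

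Let $r$ be the root of $T$, and assume $n\ge 3$. Write $v^-$ for the parent of $v$ and $T_v$ for the subtree rooted at $v$. No up-link joins the subtrees of two siblings. Hence, for $F\subseteq L$, the graph $T+F$ is 2-connected if and only if $r$ has a single child $r^+$ and, for each $v\notin\{r,r^+\}$, some link of $F$ joins $T_v$ to a proper ancestor of $v^-$.

Let $R$ be the rooted forest $T-\{r,r^+\}$. For $\ell\in L$, let $P_\ell$ be the tree path between the ends of $\ell$, without its two highest nodes. The last condition says that the paths $P_\ell$, $\ell\in F$, cover the nodes of $R$. For 2-edge-connectivity, take $R=T-r$ and omit only the highest node of each path. In both cases, a depth-first search that keeps its stack in an array finds the ends of all the paths in linear time.

We therefore work with *covering instances*. Such an instance consists of a rooted forest $R$ with $n$ nodes and a set $L$ of $m$ links. Each link $\ell$ has a cost $c(\ell)\ge0$ and a *vertical path* $P_\ell$, which goes from a node $\mathrm{lo}(\ell)$ up to a node $\mathrm{hi}(\ell)$. Different links may have the same path. We identify subgraphs with their node sets, and write $R_v$ for the subtree rooted at $v$. We assume that every node lies on some path, which is checked in one bottom-up pass.

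The linear relaxation of this covering problem is the formulation of [Azevedo and Wakabayashi]. Its dual is

$$
\begin{aligned}
\text{Maximize}\quad & y(R)\\
\text{subject to}\quad & y(P_\ell)\le c(\ell),\quad\text{for }\ell\in L,\\
& y\ge0,
\end{aligned}
$$

where $y(X)=\sum_{v\in X}y(v)$. We use the greedy dual solution, familiar from totally balanced matrices [Hoffman et al. 1985]. It is defined from the leaves up by

$$
y(v):=\min_{\ell:\,v\in P_\ell}\rho(\ell,v),\qquad\text{where}\quad \rho(\ell,v):=c(\ell)-y\big(P_\ell\cap (R_v-v)\big). \tag{1}
$$

A link attaining the minimum is a *witness* for $v$. Equivalently, $v\in P_\ell$ and $y(P_\ell\cap R_v)=c(\ell)$. A *witness map* assigns a witness $g(v)$ to each node $v$.

Every $\rho(\ell,v)$ is nonnegative. Indeed, it equals $c(\ell)$ if $v=\mathrm{lo}(\ell)$, and otherwise it equals $\rho(\ell,u)-y(u)$, where $u$ is the child of $v$ on $P_\ell$. Thus $y\geq 0$. Taking $v=\mathrm{hi}(\ell)$ in (1) gives $y(P_\ell)\le c(\ell)$, so $y$ is feasible.

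Let $X$ be a vertical path, a subtree $R_v$, or a set closed under taking ancestors. The *restriction* to $X$ is the following instance on $R[X]$. Each link $\ell$ that meets $X$ has path $P_\ell\cap X$ and cost $\rho(\ell,u)$, where $u$ is the lowest node of $P_\ell\cap X$. By induction in (1), the nodes of $X$ have the same values $y$ and the same witnesses in the restriction as in the original instance.

**Lemma 1.** *(a) The minimum cost of a cover is $y(R)$, and an optimal cover can be obtained from a witness map in linear time.*

*(b) If $F$ is a cheapest set of links covering $R_v$, then every $\ell\in F$ with $v\in P_\ell$ is a witness for $v$.*

*Proof.* (a) Scan the nodes in preorder. Whenever the current node $v$ is unmarked, select $g(v)$ and mark $P_{g(v)}\cap R_v$. A path marked earlier that meets $R_v$ would contain $v$, so the marked paths partition $R$. Hence the time is linear, and the selected links form a cover of cost at most $y(R)$. By weak duality, this cover is optimal and costs exactly $y(R)$.

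(b) Applying (a) to the restriction to $R_v$, we get
$$c(F)=y(R_v)\le\sum_{\ell\in F}y(P_\ell\cap R_v)\le \sum_{\ell\in F}c(\ell).$$
The last inequality holds term by term, so $y(P_\ell\cap R_v)=c(\ell)$ for each $\ell\in F$. ∎

Our task is thus to find a witness map. The next lemma allows us to guess one and check it afterwards.

**Lemma 2.** *Given a map $g$ with $v\in P_{g(v)}$ for all $v$, we can decide in $O(n+m)$ time whether $g$ is a witness map and, if so, compute $y$.*

*Proof.* The system $z(P_{g(v)}\cap R_v)=c(g(v))$, $v\in R$, is triangular with unit diagonal, so it has a unique solution $z$. Add a node $\bot$ as the parent of all roots. Put $D(\bot)=0$ and $D(v)=D(v^-)+z(v)$. In these variables, the system is
$$D(\mathrm{lo}(g(v)))-D(v^-)=c(g(v)),\qquad v\in R.$$
The graph on $R+\bot$ with edges $\{\mathrm{lo}(g(v)),v^-\}$ is connected. Otherwise, adding a constant to $D$ on a component that avoids $\bot$ would give a second solution. A search of this graph from $\bot$ therefore computes $D$, and hence $z$.

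Since $z(P_\ell)=D(\mathrm{lo}(\ell))-D(\mathrm{hi}(\ell)^-)$, we can test in linear time whether $z$ is dual feasible. If $g$ is a witness map, then $z=y$ and the test succeeds. Conversely, suppose that $z$ is feasible. Then $z(v)\le c(\ell)-z(P_\ell\cap(R_v-v))$ whenever $v\in P_\ell$, with equality for $\ell=g(v)$. So $z$ satisfies (1), and $g$ is a witness map. ∎

## 3. An almost linear combinatorial algorithm for Up-link NC-WTAP

In this section we work on a RAM in which costs are only added, subtracted and compared, each in unit time. We split $R$ into paths and solve (1) on one path at a time. Heavy paths and path compression are used as in [Tarjan 1979], and minima are passed from long paths to shorter ones as in [Tarjan 1982].

We start with the case of a single path. It is essentially due to [Atallah et al. 1995]; we include a proof because we need all the witnesses.

**Lemma 3.** *If $R$ is a vertical path, then $y$ and a witness map can be computed in $O(n+m)$ time.*

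*Proof.* Number the nodes $1,\dots,n$ from the bottom. With $\min\varnothing=\infty$, define $Z(0)=0$ and
$$Z(b)=\min\{c(\ell)+Z(i):\ \mathrm{hi}(\ell)=b,\ \ \mathrm{lo}(\ell)-1\le i<b\}.$$
Unfolding a finite value $Z(b)$ gives a cover of $\{1,\dots,b\}$ of that cost. Conversely, take an inclusionwise minimal cover of $\{1,\dots,j\}$, and sort its links $\ell_1,\dots,\ell_p$ by their upper ends $b_1<\dots<b_p$. With $b_0=0$, we have $\mathrm{lo}(\ell_h)\le b_{h-1}+1$ for all $h$, and $b_p\ge j$. So this cover costs at least $Z(b_p)$. Therefore $\min_{b\ge j}Z(b)$ is the least cost of covering $\{1,\dots,j\}$.

Let $b\ge j$ be the smallest index attaining this minimum, and let $(\ell,i)$ attain $Z(b)$. Since $i<b$ and $Z(i)\le Z(b)$, we have $i<j$. Thus $j\in P_\ell$, and $\ell$ is a witness for $j$ by Lemma 1(b). Given $Z$, one backward scan finds these witnesses, and Lemma 2 gives $y$.

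To compute $Z(b)$, we need minima of suffixes of $Z(0),\dots,Z(b-1)$. Keep on a stack the indices whose value is smaller than all later values. Group every index with the first stack index at or after it. A suffix minimum is then one find operation, and popping the stack merges adjacent groups. The total time is linear.[^1] ∎

[^1]: We use the following result of [Gabow and Tarjan 1985]. Suppose that the $n$ elements are the nodes of a tree known in advance, here a path, and that each union merges the sets at the two ends of a tree edge. Then $f$ on-line unions and finds take $O(n+f)$ time on a RAM.

Now let $R$ be a forest with $\lambda$ leaves. For each non-leaf node, choose a *heavy child* whose subtree has the most leaves. This partitions $R$ into $\lambda$ *heavy paths*, each containing one leaf. If the top of a heavy path $A$ is not a root, let $e(A)$ be its parent, and call the heavy path containing $e(A)$ the parent of $A$. The heavy paths thus form a rooted forest $\widehat R$.

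A *jump* $[A,B]$ is a pair in which $B$ is a proper ancestor of $A$ in $\widehat R$. It *starts* at $A$, *ends* at $B$, and stands for the vertical path from $e(A)$ to the top of $B$. It is *elementary* if $B$ is the parent of $A$. If $C$ lies strictly between $A$ and $B$, then $[A,B]$ splits into a *lower half* $[A,C]$ and an *upper half* $[C,B]$.

Suppose that $P_\ell$ meets the heavy paths $Q_0,\dots,Q_d$, listed from the bottom, with $d\ge1$. Then $P_\ell$ is the disjoint union of $P_\ell\cap Q_0$, the *middle* $[Q_0,Q_{d-1}]$, and $P_\ell\cap Q_d$. The middle is absent if $d=1$. The lowest node of $P_\ell\cap Q_d$ is $e(Q_{d-1})$.

**Lemma 4.** *For any $N\ge n+m$, we can build in $O(N\alpha(N,\lambda))$ time a list of jumps that contains all elementary jumps and all middles, and in which each non-elementary jump is split into two earlier jumps. Within the same time, each link with $d\geq1$ obtains $Q_{d-1}$ and a pointer to its middle, if it has one.*

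*Proof.* Run union–find with path compression on the heavy paths. Each pointer from $A$ to $B$ is labelled with the jump $[A,B]$. Visit $\widehat R$ bottom-up, maintaining that, when $Q$ is reached, each child of $Q$ is the root of the set of its own descendants.

First, for each link with $Q_d=Q$ and $d\ge1$, perform a find on $Q_0$. It follows pointers $Q_0=A_0,A_1,\dots,A_p=Q_{d-1}$. For $i=p-2,\dots,0$, redirect $A_i$ to $A_p$, and append $[A_i,A_p]$ to the list, with halves $[A_i,A_{i+1}]$ and $[A_{i+1},A_p]$. If $d\ge2$, the pointer of $Q_0$ now carries the middle of the link. No jump is listed twice, since pointers only move up.

Next, take the children $A$ of $Q$ in bottom-up order of $e(A)$. Make each of them point to $Q$, and append $[A,Q]$ to the list. When $A$ is attached, the set of $Q$ already has one element for each leaf in the subtree of the heavy child of $e(A)$. It is therefore at least as large as the set of $A$, so all unions are by size.

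By [Tarjan 1975], with union by size and path compression, the unions and at most $N$ finds on $\lambda\le N$ elements take $O(N\alpha(N,\lambda))$ time. ∎

Say that a link *uses* its middle, and also both halves of every non-elementary jump that it uses. The elementary jumps used by a link are exactly $[Q_{i-1},Q_i]$ for $1\le i<d$. For links with $d\ge1$ and for listed jumps, define
$$c'(\ell):=c(\ell)-y(P_\ell\cap Q_0),\qquad \mu([A,B]):=\min\{\rho(\ell,e(A)):\ \ell\text{ uses }[A,B]\}.$$
We store a minimizing link with each finite value of $\mu$. By the definition of use,

$$
\mu(J)=\min\begin{cases}
c'(\ell), & \text{for links }\ell\text{ with middle }J,\\
\mu(J'), & \text{for jumps }J'\text{ with lower half }J,\\
\mu(J')-y(J''), & \text{for jumps }J'\text{ with lower half }J''\text{ and upper half }J.
\end{cases}\tag{2}
$$

For each heavy path $Q$, let $I_Q$ be the instance on $Q$ with the following links.

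i) Each link with $\mathrm{lo}(\ell)\in Q$, with path $P_\ell\cap Q$ and cost $c(\ell)$.

ii) Each link with $\mathrm{lo}(\ell)\notin Q$ and $\mathrm{hi}(\ell)\in Q$, with path $P_\ell\cap Q$. Its cost is $c'(\ell)-y(J)$ if it has a middle $J$, and $c'(\ell)$ otherwise.

iii) For each child $A$ of $Q$ with $\mu([A,Q])<\infty$, the stored minimizing link, with path $[A,Q]$ and cost $\mu([A,Q])$.

Every link that meets $Q$ and is not of type (i) or (ii) uses $[A,Q]$ for some child $A$. All the links using $[A,Q]$ meet $Q$ in the same path, and (iii) keeps one that is cheapest in the restriction to $Q$. Hence $I_Q$ gives the correct values of $y$ on $Q$, and its witnesses are witnesses in $R$. This leads to Algorithm 1.

> **Algorithm 1:** Deterministic algorithm
>
> **Input:** A covering instance.
> **Output:** The vector $y$ and a witness map.
>
> Build the list of Lemma 4. Then, for each heavy path $Q$, children before parents:
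>
> 1. Build $I_Q$, solve it by Lemma 3, and compute the prefix sums of $y$ along $Q$.
> 2. Compute $c'(\ell)$ for the links with $\mathrm{lo}(\ell)\in Q$ and $\mathrm{hi}(\ell)\notin Q$.
> 3. Compute $y(J)$ for the listed jumps ending at $Q$, in list order.
> 4. Compute $\mu(J)$ by (2) for the listed jumps starting at $Q$, in reverse list order.

**Theorem 1.** *Assume that costs are added, subtracted and compared in unit time. For a covering instance with $\lambda$ leaves and $n+m\le N$, Algorithm 1 computes $y$ and a witness map in $O(N\alpha(N,\lambda))$ time. In particular, Up-link NC-WTAP and its edge version can be solved deterministically in $O((n+m)\,\alpha(n+m,n))$ time.*

*Proof.* We check that every value is available when it is needed. Step 1 uses only values computed at proper descendants of $Q$. Step 2 uses the prefix sums on $Q$, and so does Step 3 for an elementary jump. For any other jump ending at $Q$, the lower half ends at a proper descendant of $Q$, and the upper half ends at $Q$ and is earlier in the list.

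In the second line of (2), $J'$ starts at $Q$ and is later than $J$ in the list. In the third line, $J'$ starts at a proper descendant of $Q$, and $J''$ ends at $Q$. So Step 4 is also well defined.

The instances $I_Q$ have $n$ nodes and at most $2m+\lambda$ links in total. Each link contributes at most one term to (2), and each jump at most two. The time is therefore linear in $n+m$ plus the length of the list. Lemmas 4 and 1(a) complete the proof. ∎

Let $\log^*$ denote the iterated binary logarithm. We have $\alpha(N,\lambda)=O(1)$ when $\lambda\le N/\log^*N$, so Algorithm 1 takes linear time on forests with that few leaves.

## 4. An expected linear-time algorithm for Up-link NC-WTAP

We now work on a word RAM with word length $w\ge\log_2N$. Addition, subtraction, multiplication, comparison, shifts, bitwise operations and drawing a random word take constant time. Costs are integers in $[0,2^w)$. This includes rational costs given by word-size numerators over a common denominator.

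We cut off small subtrees and solve them by table lookup, in the manner of [Gabow and Tarjan 1985, Dixon et al. 1992]. For this we need a short description of the signs of all $\{-1,0,1\}$-combinations of $k$ costs. The weight reduction of [Frank and Tardos 1987] provides one in polynomial time, but we can afford only $O(k)$ operations.

Our construction has two rounds. The first locates the leading digits of every combination, and the second reads their signs. Locating a leading difference by hashing is an idea of [Nisan 1993, Andersson et al. 1998]. Almost linear hash values are packed into words in [Baran et al. 2008], and gathering bits by one multiplication comes from [Fredman and Willard 1993].

Fix the parameters
$$k=\log^*N,\quad t=4k,\quad \varepsilon=k2^{-t},\quad K=3^{3k+2},\quad H=2K+4,\quad s=\lceil w/K\rceil,\quad \beta=2^s.$$
Every quantity of order $2^{O(k)}$ is $o(\log\log N)$. Instances of bounded size can be left to Algorithm 1, so we may assume that $k\ge5$ and $s\ge Ht$. In particular, $2k/\beta\le\varepsilon$. Since $Hs=O(w)$, arithmetic on numbers with $O(H)$ digits in base $\beta$ takes constant time. Digits are numbered from $0$, starting with the least significant.

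For a real $u$, let $\{u\}\in[0,1)$ be its fractional part, and let $\|u\|$ be its distance to the nearest integer. For an integer $x$ and $1\le j\le H$, define
$$\varphi_j(x):=2^{-t}\big\lfloor 2^t\{x/\beta^j\}\big\rfloor .$$
The integer $f_j=2^t\varphi_{j+1}(x)$ consists of the top $t$ bits of digit $j$ of $x\bmod\beta^H$. The *sketch* of $x$ is the $Ht$-bit number $\mathrm{sk}(x):=\sum_{j=0}^{H-1}f_j2^{jt}$.

A sketch is computed in constant time, using precomputed constants. A shift and a mask give $\sum_jf_j\beta^j$, which we multiply by $\sum_{i=0}^{H-1}2^{it}\beta^{H-1-i}$. In the product, the coefficient of each power of $\beta$ is a sum of terms $f_j2^{it}$ with distinct $i$, and so is less than $2^{Ht}\le\beta$. There are thus no carries, and digit $H-1$ equals $\mathrm{sk}(x)$.

**Lemma 5.** *After $o(N)$ deterministic preprocessing, the following holds. Given integers $c_1,\dots,c_{k'}\in[0,2^w)$ with $1\le k'\le k$, padded with zeros to a vector $c\in\mathbb Z^k$, we can compute in $O(k')$ time a random string of $(k+1)Ht$ bits, the fingerprint of $c$. A fixed rule, computable in $2^{O(k)}$ time, decodes each string of this length into a sign in $\{-,0,+\}$ for each $q\in\{-1,0,1\}^k$. With probability at least $1-2^{-k}$, the fingerprint is decoded into the sign of $q\cdot c$ for all $q$ simultaneously.*

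*Proof.* **First round.** Draw $a$ uniformly from $\{1,\dots,\beta^2\}$. Compute $x_i=ac_i$ and $\mathrm{sk}(x_i)$ for each $i$. The number $X_q:=\sum_iq_ix_i$ has the same sign as $q\cdot c$.

Call an index $j\in\{1,\dots,K+2\}$ *visible* for $q$ if $\|\sum_iq_i\varphi_j(x_i)\|\ge2\varepsilon$. Let $j_q$ be the largest visible index, or $0$ if there is none. The values $j_q$ depend only on the sketches. Modulo $1$, the sum $\sum_iq_i\varphi_j(x_i)$ differs from $X_q/\beta^j$ by at most $\varepsilon$. Hence

$$
j\text{ visible}\ \Rightarrow\ |X_q|\ge\varepsilon\beta^j,\qquad\quad j\text{ not visible}\ \Rightarrow\ \|X_q/\beta^j\|<3\varepsilon. \tag{3}
$$

If $q\cdot c=0$, then $j_q=0$ by (3). Otherwise $1\le|q\cdot c|<k\beta^K\le\beta^{K+1}$, so there is an index $h\in\{2,\dots,K+2\}$ such that
$$\theta:=|q\cdot c|/\beta^h\in[\beta^{-2},\beta^{-1}).$$
If $h$ is not visible, then $\|a\theta\|<3\varepsilon$. The integer nearest to $a\theta$ has at most $\beta^2\theta+2\le3\beta^2\theta$ possible values. Since $\theta\le\varepsilon$, each of them is within $3\varepsilon$ of $a\theta$ for at most $6\varepsilon/\theta+1\le7\varepsilon/\theta$ values of $a$. Thus $h$ fails to be visible with probability at most $21\varepsilon$. If $h$ is visible, then $j_q\ge h$, and so $|X_q|=a\theta\beta^h<\beta^{h+1}\le\beta^{j_q+1}$.

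For $k\ge5$ we have $21\varepsilon\cdot3^k\le2^{-k}$. So, with probability at least $1-2^{-k}$, every $q$ satisfies

$$
\text{either}\quad j_q=0\ \text{ and }\ X_q=0,\qquad\text{or}\quad j_q\ge1\ \text{ and }\ \varepsilon\beta^{j_q}\le|X_q|<\beta^{j_q+1}. \tag{4}
$$

**Second round.** Let $S$ be the union of the sets $\{j_q-1,j_q,j_q+1\}$ over all $q$ with $j_q\ge1$. Then $|S|\le3^{k+1}$. Taking the vectors $q$ in a fixed order, greedily choose shifts $\sigma_q\in\{0,\dots,K\}$ such that the sets $S+\sigma_q$ are pairwise disjoint. This is possible because each earlier shift excludes at most $|S|^2$ values, and $3^k|S|^2\le K$. Put
$$M_i:=\sum_q q_i\beta^{\sigma_q},\qquad i=1,\dots,k.$$
The set $S$ and the numbers $M_i$ depend only on the $kHt=o(\log N)$ bits of the sketches. During preprocessing we tabulate, for every string of that length, the numbers $M_i$ and a mask for the digits in $S$. This takes $2^{kHt}2^{O(k)}=o(N)$ time.

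Let $\hat x_i$ be $x_i$ with all digits outside $S$ set to zero, and compute
$$W:=\sum_iM_i\hat x_i .$$
The fingerprint is $(\mathrm{sk}(x_1),\dots,\mathrm{sk}(x_k),\mathrm{sk}(W))$. The padding zeros have sketch $0$ and contribute nothing to $W$, so the time is $O(k')$.

**Decoding.** If $j_q=0$, answer $0$. Otherwise, answer $+$ if $\varphi_{j_q+\sigma_q+2}(W)<1/2$, and $-$ if not. This value is part of the fingerprint, as $j_q+\sigma_q+2\le H$. We show that all answers are correct when (4) holds.

Let $x_{i,j}$ be digit $j$ of $x_i$, and let $d_{q,j}=\sum_iq_ix_{i,j}$. Then $|d_{q,j}|\le k(\beta-1)$, and
$$X_q=\sum_{j\ge0}d_{q,j}\beta^j,\qquad W=\sum_q\sum_{j\in S}d_{q,j}\beta^{j+\sigma_q}.$$
By the choice of the shifts, no exponent occurs twice in the expression for $W$.

Consider any finite sum $Y=\sum_{j\ge0}d_j\beta^j$ with integer coefficients $|d_j|\le k(\beta-1)$, and any $p\ge1$. In $Y/\beta^{p+2}$, the terms with $j\ge p+2$ are integers. The terms with $j\le p-2$ add up to less than $k/\beta^3$ in absolute value. Hence, modulo $1$, the number $Y/\beta^{p+2}$ differs by less than $k/\beta^3$ from
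$$(d_{p-1}+d_p\beta+d_{p+1}\beta^2)/\beta^3.$$

Fix $q$ with $j_q\ge1$. Apply this observation to $X_q$ with $p=j_q$, and to $W$ with $p=j_q+\sigma_q$. The three coefficients are the same in both cases, so
$$\frac{W}{\beta^{j_q+\sigma_q+2}}\equiv\frac{X_q}{\beta^{j_q+2}}+\eta\pmod 1$$
for some $\eta$ with $|\eta|<2k/\beta^3$. By (4),
$$|\eta|<\frac{\varepsilon}{\beta^2}\le\frac{|X_q|}{\beta^{j_q+2}}<\frac1\beta .$$
The right-hand side of the congruence therefore has the sign of $X_q$, and its absolute value is less than $2/\beta<1/2$. Its fractional part is below $1/2$ exactly when $X_q>0$, as required. ∎

We return to the covering instance, with $N=n+m$. The *size* of $R_v$ is its number of nodes plus the number of links with $\mathrm{lo}(\ell)\in R_v$. These are exactly the links that meet $R_v$. A *microtree* is a maximal subtree $R_v$ of size at most $k$. The microtrees are disjoint, and their sizes add up to at most $N$.

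The set $X$ of nodes outside the microtrees is closed under taking ancestors. The subtrees of $R$ rooted at the leaves of $R[X]$ are disjoint and have size greater than $k$. So $R[X]$ has at most $N/k$ leaves.

The *shape* of a microtree is the restriction to it, with the costs omitted. After numbering its nodes and links locally, we encode the shape by listing the parent of each node and the ends of each path. The code has $O(k\log k)$ bits and is computed in time linear in the size.

We precompute a table $\Gamma$ that gives a map $g$ for each shape and each string of $(k+1)Ht$ bits. To define $g(v)$, scan all sets of links that cover $R_v$. Replace the current set $F$ by the next set $F'$ whenever the decoded sign of $c(F')-c(F)$ is negative; this difference has the form $q\cdot c$. Let $g(v)$ be a link of the final set whose path contains $v$.

Every entry of $\Gamma$ satisfies $v\in P_{g(v)}$ for all $v$. If all the decoded signs are correct, the entry is a witness map, by Lemma 1(b). The table has $2^{o(\log N)}$ entries, each computed in $2^{O(k)}$ time, so it is built in $o(N)$ time.

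> **Algorithm 2:** Las Vegas algorithm
>
> **Input:** A covering instance with integer costs in $[0,2^w)$.
> **Output:** An optimal cover and an optimal dual solution.
>
> 1. Build the tables and find the microtrees.
> 2. For each microtree, compute a fingerprint of its costs with fresh randomness, read $g$ from $\Gamma$, and test $g$ by Lemma 2. If the test fails, solve the microtree by Algorithm 1.
> 3. Build the restriction to $X$ and solve it by Algorithm 1.
> 4. Return $y$ and the cover given by Lemma 1(a).

**Theorem 2.** *On a word RAM with $w\ge\log_2N$, Up-link NC-WTAP and its edge version with integer costs in $[0,2^w)$ are solved by a randomized algorithm that always returns optimal primal and dual solutions. Its running time is $O(N)$ in expectation, and also with probability $1-\exp(-\Omega(N/(\log^*N)^3))$. If the costs have at most $w/\log\log N$ bits, then $O(N)$ time is achieved deterministically.*

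*Proof.* Whatever the random choices, Step 2 finds $y$ and correct witnesses on each microtree, and Step 3 finds them on $X$. The output is therefore optimal.

Consider a link that starts in a microtree $R_v$ and meets $X$. In the restriction to $X$, it starts at $v^-$ and has cost $c(\ell)-y(P_\ell\cap R_v)$. All these costs are obtained in linear time from top-down sums of $y$ in the microtrees. As $R[X]$ has at most $N/\log^*N$ leaves, Step 3 takes $O(N)$ time by Theorem 1. By Lemmas 1, 2 and 5, so does all other work, except for the calls to Algorithm 1 in Step 2.

Let $N_i\le k$ be the size of the $i$-th microtree. Let $\xi_i=N_i$ if its test fails, and $\xi_i=0$ otherwise. The remaining calls take $O(k\sum_i\xi_i)$ time. By Lemma 5,
$$\mathbb E\Big[\sum_i\xi_i\Big]\le2^{-k}N\le N/k,$$
so the expected time is linear. The variables $\xi_i\in[0,N_i]$ are independent, and $\sum_iN_i^2\le kN$. Hoeffding's inequality gives
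$$\Pr\Big[\sum_i\xi_i\ge 2N/k\Big]\le\exp\Big(-\frac{2(N/k)^2}{kN}\Big)=\exp(-2N/k^3).$$

Finally, suppose that the costs have at most $w/\log\log N$ bits. Since $K=o(\log\log N)$, for large $N$ we have $|q\cdot c|<\beta/2$ for every microtree and every $q$. Let the shifts $\sigma_q$ be a fixed enumeration of $0,\dots,3^k-1$, define $M_i$ as before, and compute
$$W:=\frac\beta2\sum_q\beta^{\sigma_q}+\sum_iM_ic_i=\sum_q\Big(\frac\beta2+q\cdot c\Big)\beta^{\sigma_q},$$
where the first sum and the $M_i$ are precomputed. The top bit of digit $\sigma_q$ is $1$ exactly when $q\cdot c\ge0$. Looking at both $q$ and $-q$, we recover every sign from $\mathrm{sk}(W)$. With this sketch as the fingerprint, no randomness is used and no test fails. ∎

## 5. Conclusion

Both time bounds, under the same assumptions on the costs, carry over to the classical 2-approximation for general WTAP. That algorithm splits each link into at most two up-links at the lowest common ancestor of its ends, and solves the resulting instance exactly. The ancestors are found in linear time [Gabow and Tarjan 1985].

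Algorithm 2 is of theoretical interest only, since its tables come into play for extremely large $N$. We have not obtained deterministic linear time for costs that fill a whole word. Nor do we know whether linear time is possible for arbitrary costs that can only be added, subtracted and compared.

## References

Andersson, A., Hagerup, T., Nilsson, S., and Raman, R. (1998). Sorting in linear time? *J. Comput. System Sci.*, 57(1):74–93.

Atallah, M. J., Chen, D. Z., and Lee, D. T. (1995). An optimal algorithm for shortest paths on weighted interval and circular-arc graphs, with applications. *Algorithmica*, 14(5):429–441.

Azevedo, G. M. de and Wakabayashi, Y. An efficient algorithm to add up-links to a rooted tree to obtain a minimum cost 2-connected graph. Universidade de São Paulo.

Baran, I., Demaine, E. D., and Pătraşcu, M. (2008). Subquadratic algorithms for 3SUM. *Algorithmica*, 50(4):584–596.

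Cohen-Addad, V., Drygala, M., Klein, N., and Svensson, O. (2026). A strong linear programming relaxation for weighted tree augmentation. arXiv:2603.29582.

Dixon, B., Rauch, M., and Tarjan, R. E. (1992). Verification and sensitivity analysis of minimum spanning trees in linear time. *SIAM J. Comput.*, 21(6):1184–1192.

Eswaran, K. P. and Tarjan, R. E. (1976). Augmentation problems. *SIAM J. Comput.*, 5(4):653–665.

Frank, A. and Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65.

Frederickson, G. N. and Ja'Ja', J. (1981). Approximation algorithms for several graph augmentation problems. *SIAM J. Comput.*, 10(2):270–283.

Fredman, M. L. and Willard, D. E. (1993). Surpassing the information theoretic bound with fusion trees. *J. Comput. System Sci.*, 47(3):424–436.

Gabow, H. N., Galil, Z., Spencer, T., and Tarjan, R. E. (1986). Efficient algorithms for finding minimum spanning trees in undirected and directed graphs. *Combinatorica*, 6(2):109–122.

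Gabow, H. N. and Tarjan, R. E. (1985). A linear-time algorithm for a special case of disjoint set union. *J. Comput. System Sci.*, 30(2):209–221.

Galluccio, A. and Proietti, G. (2003). Polynomial time algorithms for 2-edge-connectivity augmentation problems. *Algorithmica*, 36(4):361–374.

Hoffman, A. J., Kolen, A. W. J., and Sakarovitch, M. (1985). Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods*, 6(4):721–730.

Khuller, S. and Thurimella, R. (1993). Approximation algorithms for graph augmentation. *J. Algorithms*, 14(2):214–225.

Mendelson, R., Tarjan, R. E., Thorup, M., and Zwick, U. (2006). Melding priority queues. *ACM Trans. Algorithms*, 2(4):535–556.

Nisan, N. (1993). The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1, pages 301–315. János Bolyai Math. Soc., Budapest.

Tarjan, R. E. (1975). Efficiency of a good but not linear set union algorithm. *J. ACM*, 22(2):215–225.

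Tarjan, R. E. (1979). Applications of path compression on balanced trees. *J. ACM*, 26(4):690–715.

Tarjan, R. E. (1982). Sensitivity analysis of minimum spanning trees and shortest path trees. *Inform. Process. Lett.*, 14(1):30–33.

Traub, V. and Zenklusen, R. (2021). A better-than-2 approximation for weighted tree augmentation. In *Proceedings of FOCS 2021*, pages 1–12. IEEE.
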